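# High-order POD spaces from coarse Euler trees for analytic control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the HJB-POD method on a tree structure, a reduced space is extracted from a tree with a large time step and few controls. The space is then used with smaller steps and more controls. We ask whether it can be more accurate than the time step that generated it.

We answer for autonomous control-affine systems with analytic nonlinearity, using unpruned trees that branch on the vertices of a control polytope. For the explicit Euler scheme, the span of one tree approximates the trajectories of all measurable controls with worst-case order exactly one. With $q$ trees of distinct, comparable depths the order is exactly $q$. The trees with $1,\dots,N$ steps cost less than twice the last one, and together they give an error $O(e^{-cN})$. This is optimal up to a factor of order $\log N$ in the exponent. For semi-implicit trees with a symmetric dissipative linear part, we prove mesh-independent estimates whose order is set, up to logarithms, by the spatial regularity. The upper bounds carry over to the reduced value function.

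**Keywords:** Optimal control, Hamilton-Jacobi-Bellman equation, Proper Orthogonal Decomposition, Tree structure, Richardson extrapolation, Error estimates

**MSC:** 49L20, 49M25, 65B05, 65M15

## 1. Introduction

Dynamic Programming (DP) obtains feedback controls from the solution of a Hamilton-Jacobi-Bellman (HJB) equation. For a semi-discretized PDE this equation has thousands of variables, so a space grid cannot be used. One remedy is to reduce the state by Proper Orthogonal Decomposition (POD), see [9, 2]. Another is the tree structure algorithm (TSA) of [1, 13], which replaces the grid by the discrete trajectories issuing from the initial state. Alla and Saluzzi [3] combined the two by taking the nodes of a full-order tree as snapshots. Kirsten and Saluzzi [8] extended the method and its analysis to tensor formats and semi-implicit schemes.

The size of a tree is exponential in its depth, so the offline tree must be coarse. In [3] it has ten steps and two controls, whereas the online stage uses up to twenty steps or eleven controls. The error estimate of [3] does not cover this use, since its proof needs the online trajectories to be snapshots. Rounding a control to the offline grid, as in [12], gives an error proportional to the offline step. If nothing better were true, a tolerance $\mathrm{tol}$ would require an offline tree of depth about $1/\mathrm{tol}$.

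We therefore ask: *can the space spanned by coarse trees be more accurate than their time step?* In general it cannot for one tree, but it can for several. Under the assumptions of Section 5, mainly analyticity of the nonlinearity, we prove the following.

1. The span of $q$ explicit Euler trees with distinct depths in $[N/2,N]$ has worst-case error of exact order $N^{-q}$, both for the state and for the value function.
2. The *forest* of all explicit Euler trees with at most $N$ steps has error $O(e^{-cN})$. Its worst-case state error is at least $2^{-N-1}/(N+2)!$.
3. These forest spaces are stable under POD truncation. The error is at most $C(\sigma_{\ell+1}+e^{-N^{1/3}})$, where $\sigma_{\ell+1}$ is the first neglected singular value.
4. For semi-implicit trees the constants do not depend on the size of the linear part. For periodic reaction-diffusion equations with a dissipative polynomial reaction and smooth data, the forest attains every algebraic order, uniformly in the mesh.

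To our knowledge, no estimate beyond first order was available for the span of Euler trees of a nonlinear system. The closest result in POD theory is that of García-Archilla, John and Novo [7]. They obtain high order in the distance between snapshots, for snapshots without time error taken from one solution that is smooth in time. Here the snapshots have first-order errors, and the controls are only measurable.

The proof uses Richardson extrapolation. The algorithm never has to perform it, because a linear space contains all combinations of its snapshots. The difficulty is that the classical error expansion is not available for a measurable control. We recover an expansion by averaging over random branches.

Several ingredients have precedents. Extrapolation was applied to reachable sets of linear systems in [4]. Watson [14] extrapolates a randomized product formula to exponential accuracy, for a linear quantum system with a bounded, time-independent generator. Expansions in $1/n$ for the mean of a function of $n$ independent samples appear in [15, 5]. The choice of steps near Chebyshev points follows [11]. What we add is an expansion for nonlinear, stiff systems with measurable time dependence, its consequences for POD, and the lower bounds.

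Section 2 introduces the control problem and the trees, and Section 3 the reduced problem. Section 4 describes the method and Section 5 proves the error estimates. Section 6 contains a PDE example and the lower bounds. Conclusions are drawn in Section 7.

## 2. The optimal control problem

We scale the horizon to one and consider

$$\dot y(t)=Ay(t)+G(y(t),u(t)),\quad t\in(0,1],\qquad y(0)=x\in\mathbb R^d. \tag{1}$$

The space $\mathbb R^d$ has an inner product $(\cdot,\cdot)$ with norm $|\cdot|$, for which $A$ is symmetric and negative semidefinite. The controls are the measurable functions with values in $U=\operatorname{conv}U_0$, where $U_0\subset\mathbb R^m$ has $M\ge2$ elements. For an interval, $U_0$ consists of the two endpoints. The map $G$ is affine in $u$, which allows additive and bilinear controls. The set of all states $y(t,u)$ with $t\in[0,1]$ is denoted by $\mathcal R$.

The cost functional and the value at the root $(x,0)$ are

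$$J(u)=\int_0^1L(y(t,u),u(t),t)\,dt+g(y(1,u)),\qquad v=\inf_uJ(u).$$

A discount factor can be included in $L$ and $g$.

### 2.1. The tree structure

The tree $\mathcal T_n$ has root $x$, depth $n$ and step $h=1/n$. The children of a node $\zeta$ are

$$(I-hA)^{-1}\big(\zeta+hG(\zeta,a)\big),\qquad a\in U_0. \tag{2}$$

This is the semi-implicit Euler scheme. If the whole vector field is placed in $G$, so that $A=0$, then (2) gives the explicit Euler tree of [1, 3]. The offline trees are not pruned.

## 3. Model order reduction

Let $\mathcal V\subset\mathbb R^d$ be a subspace of dimension $\ell$, and let $\Pi$ be the orthogonal projector onto it. The reduced dynamics is

$$\dot y^\ell=\Pi\big(Ay^\ell+G(y^\ell,u)\big),\qquad y^\ell(0)=\Pi x. \tag{3}$$

Replacing $y$ by $y^\ell$ in the cost defines $J^\ell(u)$ and $v^\ell=\inf_uJ^\ell(u)$. We measure the quality of $\mathcal V$ in the energy norm $|z|_E=|(I-A)^{1/2}z|$, by

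$$\varepsilon(\mathcal V)=\sup_{y\in\mathcal R}\ \min_{z\in\mathcal V}|y-z|_E .$$

We also compute the POD in this norm, as is common for parabolic problems [10]. For $A=0$ it is the POD used in [3].

## 4. HJB-POD method on a forest

We modify only the offline stage of the method.

**Computation of the snapshots.** The snapshots matrix $\mathbf Y$ contains the nodes of $\mathcal F_N=\mathcal T_1\cup\dots\cup\mathcal T_N$. Counting nodes with multiplicity, we have $|\mathcal T_{n-1}|<|\mathcal T_n|/M$. Hence $|\mathcal F_N|<2|\mathcal T_N|$.

**Computation of the basis functions.** Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $(I-A)^{1/2}\mathbf Y$, extended by zeros. The space $\mathcal V^\ell$ is spanned by the images under $(I-A)^{-1/2}$ of the first $\ell$ left singular vectors. Each column of a matrix is bounded by its spectral norm, so

$$\min_{z\in\mathcal V^\ell}|\zeta-z|_E\le\sigma_{\ell+1}\qquad\text{for all }\zeta\in\mathcal F_N. \tag{4}$$

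**Approximation of the reduced value function.** The TSA is applied to (3), with any time step and any discrete control set in $U$. It returns a value $V^\ell$, and

$$|v-V^\ell|\le|v-v^\ell|+|v^\ell-V^\ell|.$$

The last term is the discretization error of an $\ell$-dimensional problem, for which we refer to [13, 6]. We study $|v-v^\ell|$, which online refinement cannot remove.

## 5. Error estimates for the HJB-POD method on a forest

Fix $\beta\ge1/2$ and set $\|z\|=|(I-A)^\beta z|$, extended to $\mathbb C^d$ as a Hermitian norm. Then $|z|\le|z|_E\le\|z\|$, and the three norms coincide if $A=0$. We make two assumptions.

**(H1)** The functions $G$, $L$ and $g$ are continuous, and they are Lipschitz in the state for the norm $|\cdot|$, with constant $L_0$.

**(H2)** There are $\rho,M_G>0$ such that each $G(\cdot,a)$, $a\in U_0$, extends holomorphically to
$$\mathcal D=\{z\in\mathbb C^d:\ \|z-y\|<2\rho\text{ for some }y\in\mathcal R\},$$
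with $\|G\|\le M_G$ there. Moreover $\|x\|\le M_G$ and $|(I-A)x|\le M_G$.

Duhamel's formula gives $\|y\|\le2M_G$ on $\mathcal R$. By Cauchy's estimate, $G$ is Lipschitz for $\|\cdot\|$ with constant $L_G=M_G/\rho$ on each ball of radius $\rho$ centred in $\mathcal R$.

Next we measure spatial regularity. Let $Q_\Lambda$ be the spectral projector for the eigenvalues of $-A$ larger than $\Lambda$. Let $\mathcal S$ consist of $\mathcal R$ and of the nodes, of any $\mathcal T_n$, that lie in $\mathcal D$ together with all their ancestors. For $\Lambda\ge1$ set

$$\omega(\Lambda)=\|Q_\Lambda x\|+\Lambda^{-1}\sup_{z\in\mathcal S,\ a\in U_0}\|Q_\Lambda G(z,a)\|.$$

If $A=0$, then $\omega=0$. For a PDE, $\omega$ is estimated in Section 6.1.

Unless stated otherwise, the constants $c,C,C_0,C_1$ depend only on $L_0,\rho,M_G,M$. In particular, they do not depend on $d$ or on the size of $A$.

**Theorem 5.1.** *Assume (H1)-(H2). Let $K\ge1$ be an integer and let $\Lambda\ge1$. Suppose that*
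$$\nu:=C_0K\Lambda\log(2\Lambda)\le N,$$
*and set $\Gamma=\exp(K\sqrt{\nu/N})$. Then for every $y\in\mathcal R$ there are real coefficients $c_\zeta$ such that*

$$\sum_{\zeta\in\mathcal F_N}|c_\zeta|\le\Gamma,\qquad\Big\|y-\sum_{\zeta\in\mathcal F_N}c_\zeta\zeta\Big\|\le C\,\Gamma\big(e^{-K}+\omega(\Lambda)\big).$$

*Proof.* If $e^{L_G}\omega(\Lambda)>\rho/4$, we take all $c_\zeta=0$. Assume from now on the opposite inequality. Fix a control $u$ and write $y(t)=y(t,u)$.

**Step 1: spectral truncation.** Let $A_\Lambda$ be obtained from $A$ by replacing the eigenvalues below $-\Lambda$ by $-\Lambda$. Let $y_\Lambda$ solve (1) with $A_\Lambda$ in place of $A$. We have
$$\|(e^{tA}-e^{tA_\Lambda})z\|\le e^{-\Lambda t}\|Q_\Lambda z\|.$$
As long as $\|y-y_\Lambda\|\le\rho$, Duhamel's formula therefore gives
$$\|y(t)-y_\Lambda(t)\|\le\omega(\Lambda)+L_G\int_0^t\|y-y_\Lambda\|\,ds.$$
By Grönwall's lemma,

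$$\sup_t\|y(t)-y_\Lambda(t)\|\le e^{L_G}\omega(\Lambda)\le\rho/4. \tag{5}$$

It follows that $\|y_\Lambda\|\le2M_G$ and $\|\dot y_\Lambda\|\le3M_G\Lambda$.

**Step 2: a random branch.** Write $u(t)=\sum_{a\in U_0}\pi_a(t)a$ with measurable convex weights $\pi_a$. Let $\mu$ be the probability measure on $[0,1]\times U_0$ given by $\mu(dt\times\{a\})=\pi_a(t)\,dt$. Draw $n$ independent samples $\xi_i=(\tau_i,a_i)$ from $\mu$, and let $\hat\mu$ be their empirical measure. Almost surely the $\tau_i$ are distinct and lie in $(0,1)$. The controls $a_i$, ordered by increasing $\tau_i$, select a branch $\zeta^0,\dots,\zeta^n$ of $\mathcal T_n$.

For $0<\eta\le1/42$, divide $[0,1]$ into $N_\eta=\lceil\Lambda/\eta\rceil$ equal cells. We call the sample *$\eta$-regular* if every cell $\mathcal I$ satisfies
$$\sum_a|(\hat\mu-\mu)(\mathcal I\times\{a\})|\le\eta/N_\eta.$$
Bernstein's inequality, applied to the $MN_\eta$ binomial counts, gives

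$$\mathbb P(\text{not $\eta$-regular})\le2MN_\eta\exp\Big(-\frac{n\eta^2}{3M^2N_\eta}\Big). \tag{6}$$

**Step 3: a holomorphic path from the trajectory to the branch.** Let $\mathbf h\in\mathbb C^n$ and $H=\sum_ih_i$. Define the right-continuous function $Y(t)=Y(t;\mathbf h)$ by $Y(0)=x$ and

$$\begin{aligned}\dot Y&=(1-H)\big(A_\Lambda Y+G(Y,u)\big)\quad\text{between the times }\tau_i,\\ Y(\tau_i)&=(I-h_iA_\Lambda)^{-1}\big(Y(\tau_i^-)+h_iG(Y(\tau_i^-),a_i)\big).\end{aligned}$$

The set of $\mathbf h$ for which $Y$ exists in $\mathcal D$ is open, and $Y(t;\cdot)$ is holomorphic on it. We consider two cases:

- (a) the sample is arbitrary and $\sum_i|h_i|\le\eta/\Lambda$;
- (b) the sample is $\eta$-regular, $n\ge\Lambda/\eta$, and all $h_i=\kappa/n$ with $|\kappa|\le3$.

We claim that there is $\eta_0\in(0,1/42]$, depending only on $\rho$ and $M_G$, such that for $\eta\le\eta_0$ the function $Y$ exists in both cases and

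$$\sup_t\|Y(t)-y_\Lambda(t)\|\le C\eta\le\rho/4. \tag{7}$$

To prove this, set
$$\mu_{\mathbf h}=(1-H)\mu+\sum_ih_i\delta_{\xi_i},\qquad E(t,s)=e^{(1-H)(t-s)A_\Lambda}\prod_{s\le\tau_i\le t}(I-h_iA_\Lambda)^{-1}.$$
The total variation of $\mu_{\mathbf h}$ is at most $7$. Since $G$ is affine in the control,

$$Y(t)=E(t,0)x+\int_{[0,t]\times U_0}E(t,s)\,G(Y(s^-),a)\,d\mu_{\mathbf h}(s,a). \tag{8}$$

We first estimate $E$. Let $\theta=t-s$. On an eigenvector of $-A_\Lambda$ with eigenvalue $\lambda\in[0,\Lambda]$, the operator $E(t,s)$ acts as $e^{-\lambda\theta+\chi}$, where
$$\chi=\lambda H\theta-\sum_{s\le\tau_i\le t}\log(1+h_i\lambda).$$
Recall that $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. In case (a) this gives $|\chi|\le3\eta$.

In case (b), let $\hat\theta=\hat\mu([s,t]\times U_0)$. The interval $[s,t]$ consists of whole cells and at most two partial ones. Hence $|\hat\theta-\theta|\le\eta\theta+4\eta/\Lambda$ and $\lambda\hat\theta\le2\lambda\theta+1$. This yields
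$$|\chi|\le3\lambda|\hat\theta-\theta|+9\hat\theta\lambda^2/n\le21\eta(1+\lambda\theta).$$
Now use $|e^\chi-1|\le|\chi|e^{|\chi|}$ and $21\eta\le1/2$. In both cases,

$$\|E(t,s)-e^{(t-s)A_\Lambda}\|\le21\eta\,\sup_{r\ge0}(1+r)e^{(1-r)/2}=42\eta. \tag{9}$$

Next, let $\varphi(s,a)=e^{(t-s)A_\Lambda}G(y_\Lambda(s),a)$ for $s\le t$. This function is bounded by $M_G$ and is $C\Lambda$-Lipschitz in $s$. We have

$$\Big\|\int_{[0,t]\times U_0}\varphi\,d(\mu_{\mathbf h}-\mu)\Big\|\le C\eta. \tag{10}$$

Indeed, in case (a) the measure $\mu_{\mathbf h}-\mu$ has total variation at most $2\eta$. In case (b) it equals $\kappa(\hat\mu-\mu)$, and $\varphi(\cdot,a)$ oscillates by at most $C\eta$ on a cell. By regularity, each whole cell then contributes at most $C\eta/N_\eta$. The last, partial cell contributes at most $9M_G/N_\eta\le9M_G\eta$.

Subtract from (8) the same formula with $\mathbf h=0$, and use (9) and (10). As long as $\|Y(s^-)-y_\Lambda(s)\|\le\rho/2$ for $s\le t$, we obtain
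$$\|Y(t)-y_\Lambda(t)\|\le C\eta+L_G\int_{[0,t]\times U_0}\|Y(s^-)-y_\Lambda(s)\|\,d|\mu_{\mathbf h}|.$$
Grönwall's lemma for measures bounds the left side by $Ce^{7L_G}\eta$. We choose $\eta_0$ so that this is at most $\rho/4$. The threshold $\rho/2$ is then never reached, and (7) follows.

**Step 4: the mean Taylor coefficients are polynomials in $1/n$.** Fix $t$ and expand
$$Z_n(\kappa):=Y(t;\kappa/n,\dots,\kappa/n)=\sum_{j\ge0}Z_{j,n}\kappa^j,\qquad Z_{0,n}=y_\Lambda(t).$$
By (7) and Cauchy's estimates,

$$\|Z_{j,n}\|\le C(\Lambda/\eta_0)^j\quad\text{for every sample and }j\ge0, \tag{11}$$

$$\|Z_{j,n}\|\le C\eta\,3^{-j}\quad\text{for $\eta$-regular samples, }\ \eta\le\eta_0,\ n\ge\Lambda/\eta,\ j\ge1. \tag{12}$$

Now write $Y(t;\mathbf h)=\sum_\alpha Y_\alpha\mathbf h^\alpha$ near $\mathbf h=0$. By case (a), each $Y_\alpha$ is a bounded random vector. Setting $h_i=0$ removes the sample $\xi_i$ from the definition of $Y$. Hence $Y_\alpha$ is a function of the pairs $(\xi_i,\alpha_i)$ with $\alpha_i>0$. This function depends neither on $n$ nor on the labels $i$.

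The samples are independent and identically distributed, so $\mathbb EY_\alpha$ depends only on the list of nonzero entries of $\alpha$. We group the multi-indices by the length $p$ of this list. For $j\ge1$ this gives
$$\mathbb EZ_{j,n}=n^{-j}\sum_{|\alpha|=j}\mathbb EY_\alpha=n^{-j}\sum_{p=1}^j\binom np\gamma_{j,p}=:D_j(1/n),$$
with vectors $\gamma_{j,p}$ independent of $n$. Thus $D_j$ is a polynomial of degree less than $j$.

Let $n\to\infty$ with $\eta$ fixed. Then (6), (11) and (12) give $\|D_j(0)\|\le C\eta$. Since $\eta\le\eta_0$ is arbitrary, $D_j(0)=0$. Consequently the polynomial
$$P_K=y_\Lambda(t)+D_1+\dots+D_K$$
satisfies $P_K(0)=y_\Lambda(t)$.

**Step 5: comparison with the tree.** Let $n\ge\Lambda/\eta_0$, and let $\Omega$ be the event that the sample is $\eta_0$-regular. For $\kappa=1$ we have $H=1$, so $Y$ is constant between its jumps. Its values $\zeta^0_\Lambda,\dots,\zeta^n_\Lambda$ follow the scheme (2) with $A_\Lambda$ in place of $A$. On $\Omega$ they lie within $\rho/2$ of $\mathcal R$, by (5) and (7).

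For $h=1/n$ and $k\ge1$,
$$\big\|\big((I-hA)^{-k}-(I-hA_\Lambda)^{-k}\big)z\big\|\le(1+h\Lambda)^{-k}\|Q_\Lambda z\|,\qquad h\sum_{k\ge1}(1+h\Lambda)^{-k}=\Lambda^{-1}.$$
Suppose, on $\Omega$, that $\|\zeta^j-\zeta^j_\Lambda\|\le\rho/4$ for $j<k$. Then these $\zeta^j$ belong to $\mathcal S$, and the discrete Duhamel formula gives
$$\|\zeta^k-\zeta^k_\Lambda\|\le\omega(\Lambda)+hL_G\sum_{j<k}\|\zeta^j-\zeta^j_\Lambda\|.$$
By induction, $\|\zeta^k-\zeta_\Lambda^k\|\le e^{L_G}\omega(\Lambda)\le\rho/4$ for all $k$.

Let $k(t)$ be the number of $\tau_i\le t$, and define
$$X_n=\mathbb E\big[\mathbf 1_\Omega\,\zeta^{k(t)}\big].$$
This is a combination of nodes of $\mathcal T_n$ whose coefficients are nonnegative and have sum at most one. Since $Z_n(1)=\zeta_\Lambda^{k(t)}$ on $\Omega$,
$$X_n-P_K(1/n)=\mathbb E\big[\mathbf 1_\Omega(\zeta^{k(t)}-\zeta_\Lambda^{k(t)})\big]+\mathbb E\Big[\mathbf 1_\Omega\sum_{j>K}Z_{j,n}\Big]-\mathbb E\Big[\mathbf 1_{\Omega^c}\sum_{j\le K}Z_{j,n}\Big].$$
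The first term is at most $C\omega(\Lambda)$. The second is at most $C3^{-K}$, by (12). The third is at most $C\Lambda e^{-cn/\Lambda}(\Lambda/\eta_0)^K$, by (6) and (11). For a sufficiently large constant $C_1\ge2/\eta_0$ we conclude that

$$\|X_n-P_K(1/n)\|\le C\big(e^{-K}+\omega(\Lambda)\big)\qquad\text{whenever }K\ge1,\ n\ge C_1K\Lambda\log(2\Lambda). \tag{13}$$

**Step 6: extrapolation.** Set $n_0=\lceil C_1K\Lambda\log(2\Lambda)\rceil$ and $C_0=32C_1$. Then $K\le n_0$ and $16n_0\le\nu\le N$. Put $\epsilon=2n_0/N$, and let $1=s_0>\dots>s_K=\epsilon$ be the extremal points of the Chebyshev polynomial of degree $K$ on $[\epsilon,1]$. Define
$$n_j=\lceil n_{j-1}s_{j-1}/s_j\rceil,\qquad j=1,\dots,K.$$
Since $n_js_j\le n_{j-1}s_{j-1}+1$, we have $n_K\epsilon\le n_0+K\le2n_0$. Hence $n_0<\dots<n_K\le N$.

The Lagrange weights for evaluation at zero, from the nodes $1/n_j$ and from the nodes $s_j$, are respectively
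$$w_j=\prod_{i\ne j}(1-n_i/n_j)^{-1},\qquad w_j^*=\prod_{i\ne j}(1-s_j/s_i)^{-1}.$$
For $i<j$ we have $n_j/n_i\ge s_i/s_j>1$. Comparing factor by factor gives $|w_j|\le|w_j^*|$. The $w_j^*$ alternate in sign, and so do the values $\pm1$ of the Chebyshev polynomial at the $s_j$. Therefore
$$\sum_j|w_j|\le T_K\Big(\frac{1+\epsilon}{1-\epsilon}\Big)\le\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^K\le e^{4K\sqrt{n_0/N}}\le\Gamma,$$
where $T_K$ is the Chebyshev polynomial on $[-1,1]$ and we used $\epsilon\le1/8$.

Finally, $\sum_jw_jP_K(1/n_j)=P_K(0)=y_\Lambda(t)$. By (5) and (13), the combination $\sum_jw_jX_{n_j}$ has the required properties. ∎

We now pass from the trajectories to the value function.

**Theorem 5.2.** *Assume (H1)-(H2). For every subspace $\mathcal V$, with $\varepsilon=\varepsilon(\mathcal V)$,*

$$|v-v^\ell|\le\sup_u|J(u)-J^\ell(u)|\le C\varepsilon\log(2+1/\varepsilon). \tag{14}$$

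*The logarithm can be omitted if $A=0$. For the POD space $\mathcal V^\ell$ of $\mathcal F_N$, $N\ge2$, the following bounds hold.*

*(i) If $A=0$, then for every $\vartheta\in(0,1)$*
$$\varepsilon\le C\big(\sigma_{\ell+1}+e^{-N^{1/3}}\big)\qquad\text{and}\qquad\varepsilon\le C\big(\sigma_{\ell+1}+e^{-c\vartheta^2N}\big)^{1-\vartheta}.$$

*(ii) If $\omega(\Lambda)\le C_\omega\Lambda^{-r}$ for some $r>0$ and all $\Lambda\ge1$, then*
$$\varepsilon\le C\big(\sigma_{\ell+1}+N^{-r}\log^{4r}N\big).$$

*(iii) If $\omega(\Lambda)\le C_\omega e^{-\gamma\sqrt\Lambda}$ for some $\gamma>0$ and all $\Lambda\ge1$, then*
$$\varepsilon\le C\big(\sigma_{\ell+1}+e^{-(N/\log N)^{1/5}}\big).$$

*In (ii) and (iii), $C$ also depends on $C_\omega$ and on $r$ or $\gamma$.*

*Proof.* For (14) we use the standard splitting by the Ritz projector $\Pi_E$, the $|\cdot|_E$-orthogonal projector onto $\mathcal V$. Set
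$$\varrho=y-\Pi_Ey,\qquad z=\Pi y-y^\ell,\qquad S=\Pi(I-A)|_{\mathcal V},\qquad\tilde G(y,u)=y+G(y,u).$$
The operator $S$ is symmetric and positive, and $S\Pi_E=\Pi(I-A)$. Subtracting (3) from the projection of (1) gives
$$\dot z+Sz=S\Pi\varrho+\Pi\big(\tilde G(y,u)-\tilde G(y^\ell,u)\big),\qquad z(0)=0.$$

Testing (1) with $(I-A)\dot y$ gives
$$\int_0^1|\dot y|_E^2\,dt\le|(I-A)x|^2+M_G^2\le2M_G^2.$$
Hence $|\varrho(t)-\varrho(s)|\le\min\{2\varepsilon,C|t-s|^{1/2}\}$. The operator $Se^{-\theta S}$ has norm at most $1/\theta$. Adding and subtracting $\varrho(t)$, we find
$$\Big|\int_0^tSe^{-(t-s)S}\Pi\varrho(s)\,ds\Big|\le\varepsilon+\int_0^1\min\{2\varepsilon,C\sqrt\theta\}\frac{d\theta}\theta\le C\varepsilon\log(2+1/\varepsilon).$$
If $A=0$ this term vanishes, because $\Pi\varrho=0$. Since $|y-y^\ell|\le|z|+\varepsilon$, (H1) and Grönwall's lemma give (14).

For the rates, Theorem 5.1 and (4) yield
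$$\varepsilon\le C\,\Gamma\big(\sigma_{\ell+1}+e^{-K}+\omega(\Lambda)\big).$$
For the first bound in (i), for (ii) and for (iii), we choose $(K,\Lambda)$ respectively as
$$\big(\lceil N^{1/3}\rceil,\ 1\big),\qquad\big(\lceil r\log N\rceil,\ N/\log^4N\big),\qquad\big(\lceil(N/\log N)^{1/5}\rceil,\ K^2/\gamma^2\big).$$
For large $N$, each choice has $\Lambda\ge1$, $\nu\le N$ and $K^2\nu\le CN$, so that $\Gamma\le C$. The remaining values of $N$ are covered by $\varepsilon\le2M_G$.

For the second bound in (i), let $\delta=\sigma_{\ell+1}+e^{-\vartheta^2N/C_0}$. If $\delta>1/e$, we again use $\varepsilon\le2M_G$. Otherwise take $\Lambda=1$ and $K=\lfloor\log(1/\delta)\rfloor$. Then $\nu\le\vartheta^2N$, so $\Gamma\le\delta^{-\vartheta}$ and $\varepsilon\le C\delta^{1-\vartheta}$. ∎

**Remark 5.1.** Let $A=0$ and $\vartheta=1/2$. An error $O(\mathrm{tol})$ is obtained with $N=O(\log(1/\mathrm{tol}))$ and $\sigma_{\ell+1}\le\mathrm{tol}^2$. The number of full-order Euler steps is then polynomial in $1/\mathrm{tol}$, uniformly in $d$.

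The last result of this section shows that each additional tree gains one order.

**Theorem 5.3.** *Assume (H1)-(H2) with $A=0$. Let $n_1,\dots,n_q$ be distinct integers in $[N/2,N]$, and let $\mathcal V$ be the span of $\mathcal T_{n_1}\cup\dots\cup\mathcal T_{n_q}$. Then*
$$\varepsilon(\mathcal V)+|v-v^\ell|\le C_qN^{-q},$$
*where $C_q$ also depends on $q$.*

*Proof.* We use the notation of the proof of Theorem 5.1, with $\Lambda=1$ and $\omega=0$. The vector $X_n$ does not depend on $K$, and $D_1=0$. Applying (13) with $K=j$ and $K=j-1$ gives $|D_j(1/n)|\le Ce^{-j}$ for $n\ge C_1j$.

Let $m_j=\lceil C_1j^2\rceil\ge4j^2$, and let $B_j$ be the maximum of $|D_j|$ on $[0,1/m_j]$. Markov's inequality for polynomials gives $|D_j'|\le2j^2m_jB_j$ on this interval. Each point of the interval is within $m_j^{-2}$ of some $1/n$ with $n\ge m_j$. Thus $B_j\le Ce^{-j}+B_j/2$.

Applying Markov's inequality $q$ times, we get $|D_j^{(q)}|\le C_qj^{4q}e^{-j}$ on $[0,1/m_j]$. Summing over $j$ gives $|P_K^{(q)}|\le C_q$ on $[0,1/m_K]$, uniformly in $K$.

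Take $K=\lceil2q\log N\rceil$. We may assume that $N$ is so large that $N/2\ge m_K$. Let $w_i$ be the Lagrange weights at zero for the nodes $1/n_i$. They satisfy $|w_i|\le N^{q-1}$. The interpolation error formula and (13) give
$$\Big|y(t)-\sum_iw_iX_{n_i}\Big|\le C_q(2/N)^q+CqN^{q-1}e^{-K}\le C_qN^{-q}.$$
The estimate for the value follows from Theorem 5.2. ∎

## 6. Test problems

The three examples below are treated analytically. The first verifies the assumptions for a PDE, and the other two give lower bounds.

### 6.1. Test 1: a periodic reaction-diffusion equation

On the unit torus of dimension at most three, consider
$$\partial_ty=\Delta y+F(y)+b\,u(t),\qquad y(0)=y_0,$$
with $U$ a compact interval. Here $F$ is a polynomial of odd degree with negative leading coefficient, such as the reaction term $5(y^2-y^3)$ of [3]. Let $A$ be the standard finite difference Laplacian with $n_x$ points per direction, and let $|\cdot|$ be the root mean square norm. We take $\beta=4/5$ and costs as in (H1).

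**Proposition 6.1.** *Let $y_0,b\in C^\infty$. After a cut-off of $F$ that leaves the trajectories unchanged, (H1), (H2) and the hypothesis of Theorem 5.2(ii) hold for every $r$, uniformly in $n_x$. If $y_0$ and $b$ are analytic, the hypothesis of Theorem 5.2(iii) also holds uniformly in $n_x$.*

*Proof.* The eigenvalues of $-A$ are $\lambda_k=n_x^2\sum_j|e^{2\pi ik_j/n_x}-1|^2$. The function $k\mapsto\sqrt{\lambda_k}$ is subadditive and is at most $2\pi|k|$. It is at least $4|k|$ when all $|k_j|\le n_x/2$.

Since $4\beta>3$, the discrete Fourier coefficients satisfy $\sum_k|\hat z_k|\le C\|z\|$. Also,
$$(1+\lambda_{k+l})^\beta\le C\big((1+\lambda_k)^\beta+(1+\lambda_l)^\beta\big).$$
Young's convolution inequality then gives $\|zz'\|\le C\|z\|\|z'\|$ for pointwise products.

The discrete maximum principle bounds the grid values of all trajectories. Hence
$$\|y(t)\|\le\|x\|+C\int_0^t\theta^{-\beta}d\theta\le C,$$
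and (H2) holds with $\rho=1$. To obtain (H1), we make $F$ globally Lipschitz by changing it outside an interval that contains all grid values of the real points of $\mathcal D$.

To estimate $\omega$, let $\psi(s)=(1+s)^{2r}$ in the smooth case and $\psi(s)=e^s$ in the analytic case. For $\gamma>0$ set
$$[z]=\big\|\big(\psi(\gamma\sqrt{-A})-I\big)z\big\|.$$
The multipliers $\phi_k=\psi(\gamma\sqrt{\lambda_k})-1$ satisfy $\phi_0=0$ and $\phi_{k+l}\le\phi_k+\phi_l+\phi_k\phi_l$. The same convolution estimate therefore gives
$$[zz']\le C\big([z]\,\|z'\|+\|z\|\,[z']+[z][z']\big).$$
Thus $[G(z,u)]\le C([z]+[b])$ for $z\in\mathcal D$ with $[z]\le1$, where $C$ does not depend on $\gamma$.

Neither $e^{tA}$ nor $(I-hA)^{-1}$ increases $[\,\cdot\,]$. The continuous and discrete Grönwall lemmas give $[z]\le C([x]+[b])$ on $\mathcal S$, provided that the right side is less than one. By dominated convergence in the Fourier series of $y_0$ and $b$, we have $[x]+[b]\to0$ as $\gamma\to0$, uniformly in $n_x$. Fix a small $\gamma$. Since $\|Q_\Lambda z\|\le([z]+\|z\|)/\psi(\gamma\sqrt\Lambda)$, we obtain $\omega(\Lambda)\le C/\psi(\gamma\sqrt\Lambda)$. ∎

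### 6.2. Test 2: the order barrier

Fix $q\ge1$. Take $A=0$, $x=0$, $U_0=\{-1,1\}$, and consider in Euclidean $\mathbb R^{q+4}$ the system

$$\dot y_1=1,\quad\dot y_2=y_1,\quad\dot y_3=u,\quad\dot z_j=2^{-q-1}y_1^{q+1-j}(y_1^2-2y_2)^j,\quad j=0,\dots,q.$$

The costs are $L=u^2$ and $g=y_3+z_q$.

Along every trajectory, $y_1=t$ and $y_2=t^2/2$. With $\rho=1/8$, both $|y_1|$ and $|y_1^2-2y_2|$ are less than $5/4$ on $\mathcal D$. In the equations for $z_j$ we clip first $y_1$, and then $y_1^2-2y_2$, to the interval $[-5/4,5/4]$. This affects none of the computations below. It makes (H1) and (H2) hold with constants independent of $q$.

**Proposition 6.2.** *Let $n_1,\dots,n_q$ be distinct positive integers and let $z^*=2^{-q-1}/(q+2)$. Every subspace $\mathcal V$ of the span of $\mathcal T_{n_1}\cup\dots\cup\mathcal T_{n_q}$ satisfies*
$$\varepsilon(\mathcal V)\ge z^*\prod_{i=1}^q\frac1{n_i+1}.$$
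*If $\mathcal V$ is the whole span and all $n_i\ge q+2$, then*
$$|v-v^\ell|\ge4^{-q}z^*\prod_{i=1}^q\frac1{n_i}.$$

*Proof.* Every exact trajectory has $z(1)=(z^*,0,\dots,0)$. A node with step $h$ at time $t=kh$ has $y_1=t$ and $y_2=t(t-h)/2$. Hence $y_1^2-2y_2=ht$, and
$$z_j=h^jW_h(t),\qquad W_h(kh)=2^{-q-1}h\sum_{i<k}(ih)^{q+1}.$$
Here $W_h$ is a polynomial in $t$ of degree exactly $q+2$.

Write $\prod_i(h-1/n_i)=\sum_jp_jh^j$, and let $p=(0,0,0,p_0,\dots,p_q)$. This vector is orthogonal to all nodes of the $q$ trees, so $\varepsilon(\mathcal V)\ge z^*|p_0|/|p|$. Since $|p_0|=\prod_in_i^{-1}$ and $|p|\le\prod_i(1+1/n_i)$, the first claim follows.

Now let all $n_i\ge q+2$, and consider a linear functional that vanishes on all nodes. Comparing the two children of a root shows that it does not involve $y_3$. On $\mathcal T_{n_i}$ it is then a polynomial in $t$ of degree at most $q+2$ with $n_i+1$ zeros, so it vanishes identically.

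The polynomials $t$, $t(t-h)/2$ and $W_h$ have different degrees. Hence the functional involves only the $z_j$, and its coefficients define a polynomial in $h$ that vanishes at every $1/n_i$. The functional is therefore a multiple of $(p,\cdot)$, and the span equals $p^\perp$.

The projector $\Pi$ onto $p^\perp$ preserves $y_1$ and $y_2$, which are the only state variables on which $G$ depends. Thus $y^\ell=\Pi y$. Since $p_q=1$, we get $J(u)-J^\ell(u)=z^*p_0/|p|^2$ for every $u$. The second claim follows from $|p|\le2^q$. ∎

The order in Theorem 5.3 is therefore exact. In particular, a single tree is only first-order accurate, already for a quadratic system in $\mathbb R^5$ and without POD truncation.

Taking $q=N$ and $n_i=i$ gives $\varepsilon\ge2^{-N-1}/(N+2)!$ for the whole forest. The exponential rate in Theorem 5.2(i) can thus be improved by at most a factor of order $\log N$ in the exponent.

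### 6.3. Test 3: the role of spatial regularity

If $\omega(\Lambda)\le C_\omega\Lambda^{-r}$, Theorem 5.1 gives the error $O(N^{-r}\log^{4r}N)$ with bounded $\Gamma$. We show that, for $r\ge1$, the power of $N$ in this representation is optimal.

Fix $\Gamma\ge1$ and set $\lambda=8\Gamma N$. In coordinates that are orthonormal for $\|\cdot\|$, take
$$A=-\operatorname{diag}(\lambda,2\lambda),\qquad G=\lambda^{1-r}(1,2)^Tu,\qquad x=0,\qquad U_0=\{0,1\}.$$
Then $\|G\|\le\sqrt5$ and $\omega(\Lambda)\le\sqrt5\,2^{r-1}\Lambda^{-r}$, uniformly in $\lambda$.

In the variables $z=\lambda^r\zeta$, the scheme (2) reads
$$z_k^+-a=\frac{z_k-a}{1+hk\lambda},\qquad k=1,2.$$
So $z_1$ and $z_2$ stay in $[0,1]$, and after each step both are within $N/\lambda$ of the same endpoint $a$. Every node of $\mathcal F_N$ therefore satisfies $|z_2-z_1|\le1/(8\Gamma)$.

The exact trajectory with $u\equiv1$ has $z_2-z_1=1/4$ at $t=\lambda^{-1}\log2$. Hence every combination of nodes with $\sum|c_\zeta|\le\Gamma$ misses this state by at least $(8\Gamma N)^{-r}/(8\sqrt2)$ in the norm $\|\cdot\|$.

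## 7. Conclusions and future works

For analytic control-affine systems, the time step of a single explicit Euler tree limits the worst-case accuracy of the reduced problem. Adding the coarser trees removes this limit and less than doubles the number of snapshots. The resulting span is exponentially accurate for all measurable controls, although only the vertices of the control set are used. For semi-implicit trees, the estimates are uniform in the mesh and their order depends on the spatial regularity.

The estimates are asymptotic, and the constants have not been optimized. They contain $\sigma_{\ell+1}$, whose decay we have not studied. They do not cover fully implicit or pruned offline trees, nor empirical interpolation of the nonlinearity, all of which are used in the experiments of [3]. These extensions remain to be analysed. It also remains open to close the gap between $e^{-cN}$ and $e^{-CN\log N}$.

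## References

[1] A. Alla, M. Falcone, L. Saluzzi, An efficient DP algorithm on a tree-structure for finite horizon optimal control problems, SIAM J. Sci. Comput. 41 (2019) A2384–A2406.

[2] A. Alla, M. Falcone, S. Volkwein, Error analysis for POD approximations of infinite horizon problems via the dynamic programming approach, SIAM J. Control Optim. 55 (2017) 3091–3115.

[3] A. Alla, L. Saluzzi, A HJB-POD approach for the control of nonlinear PDEs on a tree structure, arXiv:1905.03395.

[4] R. Baier, F. Lempio, Approximating reachable sets by extrapolation methods, in: Curves and Surfaces in Geometric Design, A K Peters, 1994.

[5] J.-F. Chassagneux, L. Szpruch, A. Tse, Weak quantitative propagation of chaos via differential calculus on the space of measures, Ann. Appl. Probab. 32 (2022).

[6] J. de Frutos, J. Novo, Optimal bounds for numerical approximations of finite horizon problems based on dynamic programming approach, arXiv:2602.16574.

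[7] B. García-Archilla, V. John, J. Novo, POD-ROM methods: from a finite set of snapshots to continuous-in-time approximations, arXiv:2403.06967.

[8] G. Kirsten, L. Saluzzi, A multilinear HJB-POD method for the optimal control of PDEs, arXiv:2305.08803.

[9] K. Kunisch, S. Volkwein, L. Xie, HJB-POD-based feedback design for the optimal control of evolution problems, SIAM J. Appl. Dyn. Syst. 3 (2004) 701–722.

[10] K. Kunisch, S. Volkwein, Galerkin proper orthogonal decomposition methods for parabolic problems, Numer. Math. 90 (2001) 117–148.

[11] G. H. Low, V. Kliuchnikov, N. Wiebe, Well-conditioned multiproduct Hamiltonian simulation, arXiv:1907.11679.

[12] S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012) 1–23.

[13] L. Saluzzi, A. Alla, M. Falcone, Error estimates for a tree structure algorithm solving finite horizon control problems, arXiv:1812.11194.

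[14] J. D. Watson, Randomly compiled quantum simulation with exponentially reduced circuit depths, arXiv:2411.04240.

[15] M. Zhandry, How to construct quantum random functions, in: Proc. 53rd IEEE Symposium on Foundations of Computer Science, 2012, 679–687.
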